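\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Fast attention and parallel computation: a shorter tale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers built from Approximate Nearest Neighbor Attention (ANNA) can be evaluated in sub-quadratic time. Liu, Yu, Sanford, Andoni and Hsu showed that they simulate, and are simulated by, Massively Parallel Computation (MPC) protocols. We give a short proof of this equivalence. (1) To simulate an MPC round, we arrange the tokens in a grid and alternate between spreading the messages evenly and correcting one coordinate of their location. This needs no error-correcting encoding, and it uses one head per layer instead of polynomially many. (2) To simulate an ANNA layer, we apply a single summation routine twice.
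\end{abstract}

\section{Introduction}

A transformer alternates between computation inside each token and communication among tokens. A protocol in the Massively Parallel Computation (MPC) model \citep{ksv} does the same with machines in place of tokens. \citet{sht,sanford} turned this resemblance into simulations in both directions. Standard attention, however, compares all pairs among $N$ tokens, and its simulation uses up to $N^2$ machines.

\citet{liu} obtained a tighter correspondence by replacing standard attention with Approximate Nearest Neighbor Attention (ANNA). In this work, we give a simpler proof of their main theorem.

\subsection{ANNA-transformers and MPC}

The theorem of \citet[Theorem 1.1; formally, Theorems 4.1 and 4.2]{liu} has two parts, which they prove as follows.
\begin{enumerate}
\item \emph{ANNA-transformers simulate MPC.} The protocol is first converted into one where each machine has few correspondents per round, using Proposition~24 of \citet{sanford}, which is itself a multi-stage routing construction. Each outgoing message of a machine then gets its own attention head. Attention averages messages that share a recipient, so these are protected by the multiple-hashing code from Lemma~3.2 of \citet{sht}. Two further constructions handle the input and output.

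\item \emph{MPC simulates ANNA-transformers.} Queries and keys are copied to every hash table and sorted separately by a cited algorithm. Two families of directory machines record where each bucket lies and match query buckets with key buckets. Several trees carry data among the token, table and directory machines.
\end{enumerate}
The first part is the harder one, because the attention pattern has to follow a communication pattern that depends on the input. This suggests a question: does attention need to follow the messages at all?

\subsection{Our contributions}

We show that it does not, and we reprove both parts. Width means the number of heads per layer multiplied by the embedding dimension, and $c>1$ is the approximation factor of ANNA.

\begin{theorem}[\citealp{liu}; informal version of Theorems~\ref{thm:forward} and~\ref{thm:converse}]\label{thm:informal}
Let $\eps,\delta\in(0,1)$ be constants. An $R$-round MPC protocol with $O(N)$ machines and local memory $O(N^\eps)$ can be simulated by an ANNA-transformer of depth $O(R)$ and width $O(N^{\eps+\delta})$. An ANNA-transformer of depth $L$ and width $O(N^\eps)$ can be simulated in $O(L)$ MPC rounds by $N^{1-\delta+O(1/c^2)}$ machines with local memory $O(N^{\eps+\delta})$.
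\end{theorem}

For the first part, we use attention only to let fixed groups of tokens read each other's memory. The groups are the lines of a grid of constant dimension. The congestion analysis rests on one fact: rounding an average up adds less than one. Both imported results disappear, and the same kind of layer handles the input and output. The construction has a single head per layer, which settles the problem of reducing the number of heads raised by \citet[Appendix B]{liu}.

For the second part, we keep sorting and tree aggregation but treat a query as a key with value zero. Queries and keys then go in one list, and there are no directories or matching step. A layer consists of summing by bucket and then summing by token.

Our proof of Theorem~\ref{thm:informal} relies on no outside result, since we include a short constant-round sorting algorithm. The formal version of the second part also has a round count linear in $1/\delta$. For that dependence alone we substitute a published optimal sorting algorithm, as the original proof does.

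\subsection{Other related works}

The closest predecessor of our routing argument is Proposition~24 of \citet{sanford}, which also brings packets toward their destinations in stages. It bounds the number of correspondents of each machine, and a separate encoding is then needed to realize its rounds by attention. Input-independent communication has also been studied. \citet{chan} compile MPC protocols into communication-oblivious ones with constant overhead. \citet{positional} simulate $R$ rounds on $N$ machines of memory $s$ by position-only softmax attention, with $2R\lceil\log N\rceil$ layers and $2s$ heads. Attending along the lines of a grid is the pattern of axial attention \citep{axial}.

Our tools are classical. Spreading packets out and then correcting their coordinates one at a time is the scheme of \citet{vb}, where the spreading is random. \citet{pu} connect deterministic routing with load balancing. Balancing one direction at a time is the dimension-exchange method \citep{cybenko,hosseini}. Sorting followed by segmented sums is a standard way to resolve concurrent memory accesses \citep{ns,blelloch}, and the sorting algorithm we include is a variant of Columnsort \citep{leighton}. Our contribution is to combine these tools into a direct proof of Theorem~\ref{thm:informal}.

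\section{Preliminaries}

We use the models of \citet{liu}. A word has $p=\Theta(\log N)$ bits, and $[n]=\{1,\dots,n\}$.

\subsection{Attention and transformers}

\begin{definition}[Transformer]
An \emph{attention head} of embedding dimension $m$ maps row $i$ of its input $X\in\R^{N\times d}$ to a query, key and value $q_i,k_i,v_i\in\R^m$. Row $i$ of its output is $\sum_j w_{i,j}v_j$, for non-negative weights with $\sum_j w_{i,j}=1$. A \emph{layer} with heads $A_1,\dots,A_H$ computes $\sum_h A_h(X)W_h$, where $W_h\in\R^{m\times d}$. An \emph{$L$-layer transformer} applies $L$ layers and then a row-wise output map $\psi$.
\end{definition}

As in \citet{sht} and \citet{liu}, the row-wise maps are arbitrary and have access to the position $i$, and numbers have $O(\log N)$ bits of fixed-point precision. An input $x\in\Z_{2^p}^N$ is presented with $x_i$ in row $i$, padded with zeros.

\subsection{Massively Parallel Computation}

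\begin{definition}[MPC]
An \emph{MPC protocol} runs on $P$ machines with $s$ words of memory each. Its $N$ input words start on the first $\lceil N/s\rceil$ machines, and its $N$ output words end there. In a \emph{round}, every machine computes an arbitrary function of its memory and then exchanges messages, sending at most $s$ words and receiving at most $s$ words. A \emph{$(\gamma,\eps)$-MPC protocol} has $P=\Theta(N^{1+\gamma-\eps})$ and $s=O(N^\eps)$.
\end{definition}

\section{Approximate Nearest Neighbor Attention}

In this section, we recall ANNA and its hashing implementation. We then describe the only kind of layer that our simulation uses.

\begin{definition}[ANNA; \citealp{liu}]\label{def:anna}
A head is an \emph{ANNA head} with parameters $r,c,\ell,\eta$ if the following holds for all $i,j$ with probability at least $1-\eta$, where $n_i$ counts the keys within distance $cr$ of $q_i$:
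\[
\|q_i-k_j\|>cr\ \Rightarrow\ w_{i,j}=0,
\qquad
\|q_i-k_j\|\le r\ \Rightarrow\ w_{i,j}\ge\frac1{(n_i-1)\ell+1}.
\]
\end{definition}

The \emph{hashing implementation} \citep[Algorithm 1]{liu} draws locality-sensitive hash functions $g_1,\dots,g_\ell$, one for each of $\ell$ tables. Row $i$ of its output is $y_i/z_i$ (say $0$ if $z_i=0$), where
\begin{equation}\label{eq:lsh}
(y_i,z_i)=\sum_{u=1}^{\ell}\ \sum_{j:\ g_u(k_j)=g_u(q_i)}(v_j,1).
\end{equation}
The number of tables is $N^{3/c^2}$ up to lower-order factors; we only assume $\ell\le N^3$.

Taking $\ell=1$ and $g_1$ the identity gives \emph{exact-match attention}, an ANNA head with $r=\eta=0$. Like \citet{liu}, we simulate MPC with this error-free case. Remark~\ref{rem:seed} covers other hash functions.

\begin{lemma}[Pooling]\label{lem:pool}
Fix a partition of the tokens into groups of size at most $G$, and suppose each token computes a $\lambda$-bit string from its row. There is a one-head ANNA layer with $m=d=G\lambda$ after which each token can read from its row the strings of all members of its group, including its own.
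\end{lemma}

\begin{proof}
Fix an integer $\Delta>cr$. The $a$-th member of the $j$-th group uses $(j\Delta,0,\dots,0)$ as its query and key. Its value has its string in the $a$-th block of $\lambda$ coordinates and zeros elsewhere. Let $W_1$ be the identity. By Definition~\ref{def:anna}, a token gives weight $0$ to other groups and weight at least $1/(N\ell)$ to each member of its own. So an output coordinate is $0$ if the corresponding bit is $0$, and at least $1/(N\ell)$ if it is $1$. These cases can be told apart with $O(\log N)$ bits of precision.
\end{proof}

\begin{remark}\label{rem:seed}
These queries and keys do not depend on the input. For any hashing implementation with $\eta<1$, some choice of hash functions satisfies Definition~\ref{def:anna} on them. Fixing that choice makes the layer correct on all inputs at once.
\end{remark}

\section{Efficient transformers and MPC}

We now state the two simulations formally.

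\subsection{One ANNA head per layer can simulate MPC}

The next theorem is Theorem~4.1 of \citet{liu}, with one head in place of $O(N^{(\eps'-\eps)/4})$. Appendix~\ref{app:forward} has the complete proof.

\begin{theorem}[ANNA simulates MPC]\label{thm:forward}
Let $0<\eps<\eps'<1$ be constants, and let $\pi$ be a deterministic $R$-round $(\eps,\eps)$-MPC protocol. Some ANNA-transformer $T$ with $O(R/(\eps'-\eps)^2)=O(R)$ layers, one head per layer and embedding dimension $O(N^{\eps'})$ satisfies $T(x)=\pi(x)$ for every $x\in\Z_{2^p}^N$.
\end{theorem}

\begin{proof}[Proof sketch]
Place the machines on a grid $[b]^t$ of tokens, with $t$ constant and $b\approx N^{1/t}$. By Lemma~\ref{lem:pool}, one layer can rearrange the messages within every line of a given direction. Evening out the lines in each direction in turn leaves every token with at most $t$ more than the average load. Now move each message along one line so that its last coordinate is correct. This multiplies the maximum load by at most $b$ and splits the problem into $b$ problems of dimension $t-1$. The factors of $b$ do not accumulate, because each subproblem starts by evening out its load again.
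\end{proof}

\subsection{MPC can simulate ANNA by two sums}

As in \citet{liu}, the machines know the random seeds of the transformer, and hence its hash functions. Appendix~\ref{app:converse} has the complete proof of the following theorem.

\begin{theorem}[MPC simulates ANNA]\label{thm:converse}
Let $0<\eps<\eps'<1$ be constants, and let $T$ be an $L$-layer ANNA-transformer with $mH=O(N^\eps)$ whose heads use the hashing implementation with $\ell$ tables. Some MPC protocol $\pi$ with $O(L/(\eps'-\eps))$ rounds, local memory $O(N^{\eps'})$ and $O(\ell N^{1+\eps-\eps'})$ machines satisfies $\pi(x)=T(x)$ for every $x\in\Z_{2^p}^N$ and every choice of seeds.
\end{theorem}

\begin{proof}[Proof sketch]
Given labeled records, one sort and one pass up and down a tree tell each record the total value of the records with its label. Keep a copy of every token for each table. Labeling by bucket gives the inner sum in \eqref{eq:lsh}, and labeling the results by token gives the outer sum.
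\end{proof}

In proving their Theorem~4.2, \citet{liu} count $\ell=N^{3/c^2}$ tables. With this value, our bound is their $O(N^{1+\eps-\eps'+3/c^2})$ machines. If the lower-order factors in $\ell$ are kept, they enter the machine count of both proofs, and the exponent $O(1/c^2)$ in Theorem~\ref{thm:informal} absorbs them.

\section{Conclusion and future work}

The equivalence between ANNA-transformers and MPC follows from load balancing on a grid in one direction and from summation by label in the other. The proof also shows that, up to a constant factor in depth and a factor $N^\delta$ in width, simulating MPC requires neither several heads nor input-dependent attention. Our simulation spends $O(1/\delta^2)$ layers per round. It would be interesting to reach $O(1/\delta)$ by an equally short argument.

\appendix

\section{One ANNA head per layer can simulate MPC}\label{app:forward}

We first solve a routing problem on the grid $[b]^t$. Nodes hold packets, and each packet names a destination node. The \emph{load} of a node is the number of packets it holds. A \emph{line in direction $j$} consists of $b$ nodes that differ only in coordinate $j$. A \emph{step in direction $j$} redistributes the packets within every such line, by a deterministic rule that sees only that line.

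\begin{lemma}[Routing]\label{lem:route}
Let $S\ge0$ and $M\ge b(S+t)$ be integers. Suppose each node of $[b]^t$ has load at most $M$ and is the destination of at most $S$ packets. Then a fixed sequence of $t(t+3)/2$ steps delivers all packets, and no load ever exceeds $M$.
\end{lemma}

\begin{proof}
We use induction on $t$. There is nothing to do when $t=0$.

\emph{Balance.} For $j=1,\dots,t$, every line in direction $j$ deals its packets to its nodes cyclically, in lexicographic order. The new load of a node is at most the average load of its line, rounded up, so it is at most $M$. Rounding adds less than one. Hence, by induction on $j$, the load of a node $a$ after step $j$ is at most $j$ plus the average initial load of the $b^j$ nodes that agree with $a$ in coordinates $j+1,\dots,t$. There are at most $Sb^t$ packets, so after step $t$ every load is at most $S+t$.

\emph{Correct one coordinate.} Every line in direction $t$ moves each packet to the node whose last coordinate equals that of the packet's destination. A whole line holds at most $b(S+t)\le M$ packets, so all loads are at most $M$.

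\emph{Recurse.} Each of the $b$ slices with a fixed last coordinate now holds exactly the packets destined for it. It is a copy of $[b]^{t-1}$ that satisfies the hypotheses, and we treat all slices in parallel. The total number of steps is $(t+1)+t+\dots+2=t(t+3)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Set
\[
\delta=\eps'-\eps,\qquad t=\lceil 3/\delta\rceil,\qquad b=\lfloor N^{1/t}\rfloor,\qquad n=b^t,
\]
so that $n\le N<2^tn$. Identify the first $n$ tokens with the nodes of $[b]^t$. The \emph{host} of machine $j$, and of position $j$, is the token in $[n]$ congruent to $j$ modulo $n$. Since $\pi$ has $O(N)$ machines, a node hosts $O(1)$ machines and at most $2^t$ positions. It stores the memories of those machines and performs their local computation.

Suppose that each input word $x_j$ is at the host of position $j$. Executing $\pi$ then amounts to $R+2$ routing problems. The first takes the input words to the hosts of their initial machines. Each round of $\pi$ gives one more. The last takes each output word to the host of its position. In all of them, each word travels as a packet of $O(\log N)$ bits, tagged with its sender, its recipient and its place in the data sent. Every node is the source and the destination of at most $S=O(N^\eps)$ packets, so Lemma~\ref{lem:route} applies with $M=b(S+t)$.

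The state of a node consists of its machines' memories and at most $M$ packets. It therefore fits in a string of $\lambda=O(bN^\eps\log N)$ bits. We implement a step by one layer from Lemma~\ref{lem:pool}. Its groups are the lines in the direction of the step, and tokens outside the grid are singletons. Each node learns all states on its line, applies the rule of the step, and obtains its new state. This computation and any local computation of $\pi$ take place in the next row-wise map.

Finally, add a first and a last layer from Lemma~\ref{lem:pool} whose groups are the residue classes modulo $n$. The first brings each $x_j$ to its host. The last lets token $j$ read the $j$-th output word from its host, and $\psi$ returns that word.

The depth is $2+(R+2)t(t+3)/2=O(R/\delta^2)$. All groups have size at most $G=\max\{b,2^t\}=O(b)$, so
\[
m=G\lambda=O(b^2N^\eps\log N)=O(N^{\eps+2\delta/3}\log N)=O(N^{\eps'}).\qedhere
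\]
\end{proof}

\section{MPC can simulate ANNA by two sums}\label{app:converse}

Let $P$ and $B\ge2^{12}$ be powers of two with $PB=N^{O(1)}$, and put $\tau=\log_B(PB)$. To \emph{sort} $PB$ items stored $B$ per machine means to put the $i$-th block of the sorted list on machine $i$. We require a deterministic comparison-based protocol in which each machine stores, sends and receives $O(B)$ items per round. Let $\sigma\ge\tau$ be a number of rounds that suffices for this.

Lemma~\ref{lem:sort} below gives $\sigma=O(\tau^5)$, which is enough for Theorem~\ref{thm:informal}. \citet{goodrich} proved that $n$ items on $P$ machines can be sorted in this sense in $O(\log n/\log(n/P+1))$ rounds, which gives $\sigma=O(\tau)$.

A \emph{record} consists of a description and a vector called its \emph{value}, each of $O(m)$ words. The description determines a \emph{label} in a totally ordered set. Labels are recomputed when compared, so they need not be short.

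\begin{lemma}[Summing by label]\label{lem:sum}
Suppose $P$ machines hold at most $B$ records each. In $O(\sigma)$ rounds, with $O(P)$ machines of memory $O(Bm)$, each machine can learn, for each of its records, the total value of all records with the same label.
\end{lemma}

\begin{proof}
Tag each record with its original location, pad with records of value zero, and sort by label. It suffices to find the totals for a sorted list, since one more round sends them back. All sums fit exactly in $O(m)$ words, because there are $N^{O(1)}$ summands.

Each machine adds up its own values by label. If there is only one machine, we are done. Otherwise, give each run of $B/2$ consecutive machines (or all of them, if there are fewer) a new parent machine. Each machine sends its parent one record for its first label and one for its last, with the subtotals as values. If these labels coincide, it sends only one record.

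A label that occurs on several machines is first or last on each of them. So for every label, either all its subtotals are sent, or it occurs on one machine, which already knows its total. The parents hold a sorted list with at most $B$ records each. They find its totals recursively and return them to their children. The recursion has depth $O(\tau)$ and uses at most $P$ new machines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\delta=\eps'-\eps$. Create a \emph{worker} $(i,u)$ for each token $i\in[N]$ and table $u\in[\ell]$, and put $\lceil N^\delta\rceil$ workers on each machine. A worker will have at most $2H$ records at a time. After rounding up to powers of two, Lemma~\ref{lem:sum} applies with
\[
P=O(\ell N^{1-\delta}),\qquad B=\Theta(HN^\delta),\qquad \tau=O(1/\delta),
\]
and the local memory is $O(Bm)=O(N^{\eps'})$.

Before each layer, every worker $(i,u)$ will hold $O(mH)$ words that determine row $i$ of the layer's input. These are the word $x_i$ before the first layer, and row $i$ of the $H$ previous head outputs afterwards. To start, send $x_i$ to worker $(i,1)$, give the other workers the value $0$, and sum by the label $i$.

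To simulate a layer, do the following for all heads $h$ at once. Here $q_i,k_i,v_i$ and $g_u$ belong to head $h$, and worker $(i,u)$ computes $q_i,k_i,v_i$ locally.
\begin{enumerate}
\item \emph{Sum by bucket.} Worker $(i,u)$ makes a record with description $(h,u,k_i)$ and value $(v_i,1)$, and a record with description $(h,u,q_i)$ and value zero. The label of a description $(h,u,a)$ is $(h,u,g_u(a))$. The total returned for the second record is the $u$-th inner sum in \eqref{eq:lsh}.
\item \emph{Sum by token.} Worker $(i,u)$ makes a record with that total as its value and $(h,i)$ as its label. The total returned is $(y_i,z_i)$.
\end{enumerate}
Every worker $(i,u)$ can now compute row $i$ of each head's output, which restores the invariant. After the last layer, worker $(i,1)$ applies $\psi$ and sends the result to the machine that stores the $i$-th output word.

We used Lemma~\ref{lem:sum} a total of $2L+1$ times, so the protocol has $O(L\sigma)$ rounds. This is $O(L/\delta^5)=O(L)$ with Lemma~\ref{lem:sort}, and $O(L/\delta)$ with Goodrich's algorithm.
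\end{proof}

\section{Sorting in a constant number of rounds}

For completeness, we prove the sorting bound used above by applying a variant of Columnsort \citep{leighton} recursively.

\begin{lemma}[Sorting]\label{lem:sort}
With $P$, $B$ and $\tau$ as in Appendix~\ref{app:converse}, $PB$ items can be sorted in $O(\tau^5)$ rounds.
\end{lemma}

\begin{proof}
Consider a list of $n=2^a$ items at positions $0,\dots,n-1$. If $n\le B$, sort it on one machine. Otherwise let $k=2^{\lfloor(a-1)/3\rfloor}$ and $\beta=n/k$, so that $\beta\ge2k^2$. Sort the items within each part of the following four partitions of the positions, in order:
\begin{enumerate}
\item the $k$ consecutive blocks of length $\beta$;
\item the $k$ residue classes modulo $k$;
\item the blocks again;
\item the blocks shifted cyclically by $\beta/2$.
\end{enumerate}

These operations commute with monotone maps to $\{0,1\}$, so it suffices to show that they sort lists of zeros and ones. After stage~1, the zeros of each block form a prefix, whose intersections with any two residue classes differ in size by at most one. So for some $z$, every class has between $z$ and $z+k$ zeros. After stage~2, there are only zeros before the window $[zk,zk+k^2)$ and only ones after it. Later stages change nothing outside this window. Its length is at most $\beta/2$, so its positions lie in one block or one shifted block. Sorting that part sorts the list.

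In each stage, one round makes the parts contiguous, the parts are sorted recursively in parallel, and one round moves them back. Since $a\ge12$, we have $\log_2\beta\le2a/3+1\le3a/4$. The recursion therefore has depth at most $D=\lceil\log_{4/3}\tau\rceil$, and it takes $O(4^D)=O(\tau^5)$ rounds.
\end{proof}

\end{document}
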